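# A deletion proof of probably approximately correct stability of the scenario core with private sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncertain coalitional games in which every agent holds its own samples of the uncertainty. Pantazis, Fele, Fabiani, Grammatico and Margellos bounded the probability that a new realization destabilizes the resulting core, in terms of the number of samples each agent contributes to a compression set. We give a short, self-contained proof of their theorem. We delete samples of a single agent, compute the probability that the core does not change, and take a union bound. The guarantee holds for all compression sets at once and does not require a non-empty core. The same computation gives *a priori* and single-allocation certificates, as well as a bound with no explicit dependence on the number of agents.

## 1. Introduction

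Self-interested agents keep cooperating only as long as no group of them can do better alone. The divisions of the joint payoff with this property form the *core* of a coalitional game. When coalition values are uncertain and known only through data, the core is computed from samples. One then asks whether its allocations will remain stable under a realization not yet observed.

Pantazis et al. (2022) answered this question in the probably approximately correct (PAC) sense for samples shared by all agents. Pantazis et al. (2024) treated private samples, and their main result (Theorem 1 there) is an *a posteriori* certificate for the entire core. Their proof separates the agents by a chain of probability inequalities and replaces the core by one auxiliary polyhedron per agent. It then regards each polyhedron as a decision in a space of sets, checks a consistency condition, and invokes the general scenario theorem of Campi et al. (2018). For multi-agent optimization, Margellos et al. (2018) and Falsone et al. (2020) apply a single-dataset theorem to each agent conditionally on the data of the others. Sharper certificates are available through longer arguments: Calafiore (2026) finds exact worst-case bounds for one dataset, and Garatti et al. (2026) treat several datasets by duality, under a non-degeneracy assumption.

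Our proof works directly on the core and imports no result of scenario theory. It rests on the observation that, if the certificate fails, then some agent can delete a set of its samples without changing the core, although each of them had a large probability of changing it. The probability of this coincidence is explicit. Counting such coincidences over subsets is the classical idea of Littlestone and Warmuth (1986) and Floyd and Warmuth (1995), which also underlies Campi et al. (2018). Holding the other agents' data fixed goes back at least to Schildbach et al. (2013) and Margellos et al. (2018). We claim neither idea. Our contribution is to combine them in one step, which replaces both the reduction of Pantazis et al. (2024) and the general theorem to which it leads.

The proof is in Section 3.1 and needs only the definitions of Section 2. The later sections contain by-products.

## 2. Scenario core and compression with private samples

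Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, be the set of agents. Throughout, $S$ denotes a non-empty proper subset of $\mathcal N$. Its value is a measurable function $u_S:\Xi\to\mathbb R$, where $\Xi$ carries an unknown probability measure $\mathbb P$. The grand coalition has a deterministic value $u_{\mathcal N}$. For an allocation $x\in\mathbb R^N$ we write $x(S)=\sum_{j\in S}x_j$.

**Assumption 1.** Agent $i$ holds $K_i\ge1$ samples $\xi_i^{(1)},\dots,\xi_i^{(K_i)}$. All $K=\sum_iK_i$ samples are independent with law $\mathbb P$.

We label the samples of agent $i$ by $L_i=\{(i,k):1\le k\le K_i\}$ and put $L=\bigcup_iL_i$. For $I\subseteq L$ we write $I_i=I\cap L_i$. Each sample constrains the coalitions to which its owner belongs.

**Definition 1.** For $I\subseteq L$, let
$$
\mathcal A(I)=\Big\{x\in\mathbb R^N:\ x(\mathcal N)=u_{\mathcal N},\ \ x(S)\ge u_S(\xi_i^{(k)})\ \text{ for all }(i,k)\in I\text{ and }S\ni i\Big\}.
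$$
The *scenario core with private sampling* is $C=\mathcal A(L)$. A set $I\subseteq L$ is a *compression set* if $\mathcal A(I)=C$.

If $I\subseteq J\subseteq L$, then $C\subseteq\mathcal A(J)\subseteq\mathcal A(I)$. Hence
$$
\text{every superset of a compression set is a compression set.}\tag{1}
$$

**Definition 2.** For a set $X$ of allocations, let
$$
B_i(X)=\{\xi\in\Xi:\ x(S)<u_S(\xi)\text{ for some }x\in X\text{ and some }S\ni i\},\qquad V_i(X)=\mathbb P(B_i(X)).
$$
The *probability of instability* of $X$ is $\mathbb V(X)=\mathbb P\big(\bigcup_iB_i(X)\big)$. In particular, $\mathbb V(X)\le\sum_iV_i(X)$.

In the notation of Pantazis et al. (2024), $C$ is $C(G_K)$, $\mathbb V(C)$ is the probability of core instability, and $|I_i|$ is $s_{i,K}$.

All events in Section 3 are measurable. Indeed, fix $I$ and $S$. The tuples of sampled coalition values and a number $t$ for which some $x\in\mathcal A(I)$ has $x(S)\le t$ form a projection of a polyhedron, hence a closed set. Taking $t=u_S(\xi)-1/n$ and a union over $n$ and $S\ni i$ shows that the condition $\xi\in B_i(\mathcal A(I))$ is jointly measurable in $\xi$ and the samples.

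## 3. PAC stability of the scenario core by deletion of samples

### 3.1. A posteriori guarantees

The following statement contains Theorem 1 of Pantazis et al. (2024), as we verify after the proof.

**Theorem 1.** *Let $\beta\in(0,1)$ and $\beta_i>0$ with $\sum_i\beta_i=\beta$. Let $\epsilon_i:\{0,\dots,K_i\}\to[0,1]$ satisfy*
$$
\epsilon_i(K_i)=1,\qquad \sum_{k=0}^{K_i-1}\binom{K_i}{k}\big(1-\epsilon_i(k)\big)^{K_i-k}\le\beta_i .\tag{2}
$$
*Then, under Assumption 1,*
$$
\mathbb P^K\Big\{\mathbb V(C)\le\sum_{i\in\mathcal N}\epsilon_i(|I_i|)\ \text{ for every compression set }I\Big\}\ge1-\beta .\tag{3}
$$

*Proof:* For a fixed $D\subseteq L$, let $C^D=\mathcal A(L\setminus D)$ be the core computed without the samples in $D$. Restoring these samples leaves $C^D$ unchanged exactly when $\xi_i^{(k)}\notin B_i(C^D)$ for every $(i,k)\in D$. Since $C^D$ depends only on the other samples, independence gives
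$$
\mathbb P^K\big\{C^D=C\ \big|\ \text{samples outside }D\big\}=\prod_{(i,k)\in D}\big(1-V_i(C^D)\big).\tag{4}
$$
Thus, for $D\subseteq L_i$ with $|D|=K_i-k\ge1$, the event
$$
E_{i,D}=\big\{C^D=C\ \text{ and }\ V_i(C^D)>\epsilon_i(k)\big\}
$$
has probability at most $(1-\epsilon_i(k))^{K_i-k}$. There are $\binom{K_i}{k}$ such sets $D$ for each $i$ and $k$. By (2), the union of all these events has probability at most $\beta$.

Now suppose that a compression set $I$ violates the bound in (3). Since $\mathbb V(C)\le\sum_iV_i(C)$, some agent $i$ has $V_i(C)>\epsilon_i(|I_i|)$. Take $D=L_i\setminus I$. This set is non-empty because $\epsilon_i(K_i)=1$, and $C^D=C$ by (1). Hence $E_{i,D}$ occurs. $\blacksquare$

The proof uses no rule for selecting a compression set, and it allows ties among samples and an empty core. A one-sample, one-dataset counterpart of (4) appears in Calafiore (2026, Section 2.4).

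**Relation to the original statement.** Pantazis et al. (2024) assume
$$
\epsilon_i(K_i)=1,\qquad \sum_{k=1}^{K_i-1}\binom{K_i}{k}\big(1-\epsilon_i(k)\big)^{K_i-k}=\beta_i ,\tag{5}
$$
which involves $\epsilon_i$ only on $\{1,\dots,K_i\}$. Setting $\epsilon_i(0)=1$ makes the term $k=0$ of (2) vanish. Theorem 1 therefore gives their bound, with the same functions and the same confidence, for all compression sets whose parts $I_i$ are non-empty.

This covers the compressions used in their proof. There, $I_i$ reproduces the auxiliary polyhedron
$$
\bar C_i=\Big\{x\in\mathbb R^N: x(S)\ge\max_k u_S(\xi_i^{(k)})\ \text{ for all }S\ni i\Big\}.
$$
Such an $I_i$ is non-empty because $\bar C_i\ne\mathbb R^N$. The union of the $I_i$ is a compression set because $C$ is the intersection of the $\bar C_i$ with the hyperplane $x(\mathcal N)=u_{\mathcal N}$.

A compression set of the core itself may have an empty part, for which (5) prescribes no value. One can then use $\epsilon_i(0)=\epsilon_i(1)$ at no cost in confidence. Indeed, adding one label to each empty part gives, by (1), a compression set already covered.

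**Remark 1.** Some convention at zero is necessary. Let $N=3$, $u_{\mathcal N}=3$ and $u_{\{1,2\}}=u_{\{1,3\}}=2$. Let $u_{\{1\}}$ equal $0$ or $2$ with equal probabilities, and let all other values be $0$. The core always contains $(3,0,0)$. If $K_1=2$, then with probability $1/4$ agent 1 observes only $u_{\{1\}}=0$. In that case $C=\{x:x(\mathcal N)=3,\ 0\le x_2,x_3\le1\}$ and $\mathbb V(C)=1/2$, and one sample of agent 2 with one of agent 3 forms a compression set. For large $K_2$ and $K_3$, choosing equal summands in (5) gives $\epsilon_2(1)+\epsilon_3(1)<1/2$. The value $\epsilon_1(0)=0$ would thus make the certificate false for $\beta<1/4$.

### 3.2. A priori guarantees

The bound of Pantazis et al. (2024, Theorem 2) follows by exhibiting one small compression set.

**Corollary 1.** *Let the $\epsilon_i$ satisfy (2), or (5) with $\epsilon_i(0)=\epsilon_i(1)$. Then $\mathbb P^K\{\mathbb V(C)\le\epsilon^*\}\ge1-\beta$, where*
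$$
\epsilon^*=\max\Big\{\sum_i\epsilon_i(s_i):\ s_i\in\{0,\dots,K_i\},\ \sum_is_i\le2^N-2\Big\}.
$$

*Proof:* For each of the $2^N-2$ coalitions $S$, keep one sample that maximizes $u_S$ among the samples of its members. The kept samples form a compression set, to which Section 3.1 applies. $\blacksquare$

### 3.3. Guarantees without splitting the confidence

Theorem 1 uses (4) only for deletions by a single agent. Averaging over all deletions gives a further certificate, in which $\beta$ is not divided among the agents.

**Theorem 2.** *Under Assumption 1, for any $\beta\in(0,1)$, with probability at least $1-\beta$ every compression set $I$ satisfies*
$$
\mathbb V(C)\,\min_i\big(K_i-|I_i|\big)\ \le\ \sum_i\big(K_i-|I_i|\big)V_i(C)\ \le\ |I|\ln4+2\ln(1/\beta).
$$

*Proof:* The first inequality follows from $\mathbb V(C)\le\sum_iV_i(C)$. For the second, let
$$
Z=2^{-K}\sum_{D\subseteq L}\mathbf 1\{C^D=C\}\prod_{(i,k)\in D}e^{V_i(C^D)} .
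$$
By (4) and $(1-v)e^v\le1$, we have $\mathbb E Z\le1$. Markov's inequality gives $Z\le1/\beta$ with probability at least $1-\beta$. If $I$ is a compression set, then $C^D=C$ for every $D\subseteq L\setminus I$. Using $1+e^v\ge2e^{v/2}$, we obtain
$$
Z\ \ge\ 2^{-K}\prod_{(i,k)\in L\setminus I}\big(1+e^{V_i(C)}\big)\ \ge\ 2^{-|I|}\exp\Big(\tfrac12\sum_i(K_i-|I_i|)V_i(C)\Big).
$$
Taking logarithms gives the claim. $\blacksquare$

For one dataset, Bousquet et al. (2020) and Hanneke and Kontorovich (2021) obtained bounds of this form, also by leaving out half of the data. The benefit of treating the agents' risks collectively was shown by Garatti et al. (2026). Theorem 2 does not aim at their precision, but it needs no non-degeneracy assumption.

## 4. PAC stability of a selected allocation

Fix a total order of preference on allocations, for instance a cost function with a lexicographic tie-break. Let $x^*(I)$ be the most preferred point of $\mathcal A(I)$, when there is one. We assume that these maps and their domains are measurable, and that $x^*=x^*(L)$ exists.

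**Corollary 2.** *Under the hypotheses of Theorem 1, with probability at least $1-\beta$ we have $\mathbb V(\{x^*\})\le\sum_i\epsilon_i(|I_i|)$ for every $I\subseteq L$ such that $x^*(I)=x^*$.*

*Proof:* Repeat the proof of Theorem 1 with $\{x^*\}$ in place of $C$ and $\{x^*(L\setminus D)\}$ in place of $C^D$, taking the latter to be empty when the point does not exist. Property (1) persists: if $x^*(I)=x^*$ and $I\subseteq J$, then $x^*\in\mathcal A(J)\subseteq\mathcal A(I)$, so $x^*(J)=x^*$. No sample of agent $i$ lies in $B_i(\{x^*\})$, so (4) holds with "$\le$". This is the only direction used. $\blacksquare$

In particular, take
$$
\epsilon_i(s)=1-\left(\frac{\beta_i}{(N+1)\binom{K_i}{s}}\right)^{1/(K_i-s)}\quad\text{for }0\le s\le\min\{N,K_i-1\},
$$
and $\epsilon_i(s)=1$ otherwise. The sum in (2) then has at most $N+1$ non-zero terms, each equal to $\beta_i/(N+1)$. This gives the certificate of Pantazis et al. (2024, Theorem 4) for compressions with at most $N$ samples per agent.

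## 5. Conclusion

The a posteriori stability certificate for the scenario core with private sampling follows from two facts: supersets of compression sets are compression sets, and a fixed deletion leaves the core unchanged with the conditional probability (4). The same facts give a priori, collective and single-allocation guarantees. We have not addressed the support-rank bound or the relaxed $\zeta$-core of Pantazis et al. (2024).
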